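# Sum-of-Squares Degree Bounds for Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Björklund, Svensson, and Vorobyov represent a *Mean Payoff Game* (MPG) without zero-weight loops by a *Linear Complementarity Problem* (LCP) whose solution tells who wins. We ask at which degree the sum-of-squares relaxations of this LCP find the solution.

We construct $n$-vertex games with weights $0,\pm1$, won by Min everywhere, whose relaxation of degree $\Omega(n^{1/3})$ has a feasible point according to which Max wins everywhere. For Büchi games we prove a lower bound of $\Omega(n^{1/4})$.

When the number of vertices is unrestricted, we determine the worst-case degree up to a constant factor. It is $\Theta((M+W)/\gamma)$ for binary bipartite MPGs, where the sink value $M$ is a free parameter, $W$ bounds the absolute weights, and all loop means are at least $\gamma$ in absolute value. It is $\Theta(1/(1-\beta))$ for binary games with discount factor $\beta\to1$.

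## 1 Introduction

A Mean Payoff Game is played on a finite directed graph with $n$ vertices, each having an outgoing edge, and with edge weights $w_e\in[-W,W]$. Every vertex belongs to Max or to Min, and its owner chooses the next edge of an infinite path. Max wants the limiting average weight to be positive, and Min wants it to be negative.

Björklund, Svensson, and Vorobyov [3] attach a nonnegative *slack* to every edge, tie the slacks together by linear equations, and require that the product of the slacks leaving each vertex vanish. The solution of this system $LCP(G)$ gives the winners. Only the products are non-convex, and the conclusions of [3] suggest looking for a convex approximation to their sum.

There is a standard sequence of increasingly accurate convex approximations to any polynomial system, the *sum-of-squares* hierarchy [10, 12]. Its member of degree $d$ is a semidefinite program of size $n^{O(d)}$. We ask: *how large must $d$ be before the relaxation of $LCP(G)$ knows who wins?*

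The closest earlier results are as follows.

1. MPGs reduce to linear programs with coefficients of exponential bit length [15, 1].
2. Discounted games generate P-matrix LCPs [9]. Interior point methods for them were analyzed in [8], and now depend linearly on $1/(1-\beta)$ [11].
3. Lift-and-project relaxations of general LCPs, combined with branching, appear in [17].
4. MPGs have been related to bounded-depth propositional proofs [2].
5. Sum-of-squares lower bounds are known for knapsack [5], for parity equations [6, 16], and for the principle that a finite order has an extreme element [13].
6. A strongly polynomial algorithm for MPGs, based on different ideas, was recently announced by OpenAI; see [4].

We know of no earlier superconstant degree lower bound for mean payoff, parity, or discounted games.

In this paper we show that degree $\Omega(n^{1/3})$ is needed even for weights $0,\pm1$, where pseudopolynomial algorithms take polynomial time. Branching on the players' choices does not repair this without $2^{\Omega(n^{1/3})}$ subproblems. We also prove upper bounds, tight up to constant factors, in terms of the numerical parameters of the game. The lower bounds concern this hierarchy, not arbitrary convex formulations.

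We reduce from the Boolean lower bounds of Grigoriev and Schoenebeck. The difficulty is that $LCP(G)$ has nowhere to store a Boolean variable: a gadget with two solutions must contain a zero-weight loop, and such loops are forbidden. We store each bit in a family of loops that are all negative, but whose weight the relaxation takes to be positive. The route through each family is steered by the stored bits themselves.

**Outline.** Section 2 defines the relaxations, and Section 3 explains how to obtain feasible points from functions on the Boolean cube. Section 4 describes the game. Section 5 proves the main lower bound and Section 6 the tight pseudopolynomial bound. Sections 7 and 8 treat discounted and Büchi games.

## 2 Relaxing MPG-Generated LCPs

A *loop* is a simple directed cycle. We keep the conventions of [3].

**Assumption:** Every MPG is *binary* (outdegrees are at most two), *bipartite* between the players, and has no loop of weight zero.

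The relaxation is obtained in three stages, of which the first is due to [3].

**Stage One: Slacks.** Add two sinks with fixed values $0$ and $M\ge0$. Give every Max vertex a *retreat* edge to the $0$-sink and every Min vertex a retreat edge to the $M$-sink, all of weight zero. Introduce a variable $x_v$ for each original vertex. The slack of an edge $e=(v,v')$ is the affine function

$$s_e=\begin{cases}x_v-w_e-x_{v'}&\text{if $v$ belongs to Max,}\\ w_e+x_{v'}-x_v&\text{if $v$ belongs to Min.}\end{cases}$$

The system $LCP(G)$ is

$$s_e\ge0\ \text{ for every edge } e,\qquad \prod_{e\text{ leaving }v}s_e=0\ \text{ for every original vertex } v.\tag{1}$$

In [3] the sink value is $M_0$, one plus the sum of the $n-1$ largest absolute weights. With this choice, Max wins from $v$ exactly when the zero-slack path from $v$ ends in the $M$-sink [3, Theorem 3.1]. In particular, if Max never retreats, he wins everywhere.

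**Proposition 2.1** *System (1) has exactly one solution $x^*$. Its values lie in $[0,M+W]$ at Max vertices and in $[-W,M]$ at Min vertices.*

**Proof.** The system says that $x_v$ is the maximum, respectively minimum, of $w_e+x_{v'}$ over the edges leaving $v$. This continuous operator maps the stated box into itself, so it has a fixed point.

Let $x,x'$ be solutions, and suppose $x-x'$ has a positive maximum, attained at $v$. Take an edge from $v$ with zero slack for $x$ if $v$ belongs to Max, and for $x'$ otherwise. Its head also attains the maximum, so it is not a sink, and the edge has zero slack for both solutions. Repeating this step produces a zero-weight loop. □

**Stage Two: Strategy Variables.** To strengthen the relaxation, introduce a variable $z_e$ saying that $e$ is chosen, with equations

$$z_e^2=z_e,\qquad z_es_e=0,\qquad \sum_{e\text{ leaving }v}z_e=1.\tag{2}$$

**Stage Three: Linearization.** A *pseudosolution of degree $d$* is a linear functional $\Psi$ on polynomials in $x,z$ of degree at most $d$, such that

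1. $\Psi[1]=1$;
2. $\Psi[pq]=0$ whenever $q=0$ is an equation in (1) or (2) and $\deg p+\deg q\le d$;
3. $\Psi[p^2s_{e_1}\cdots s_{e_j}]\ge0$ whenever $j\ge0$ and $2\deg p+j\le d$.

The relaxation of degree $d$ is *exact* if every such $\Psi$ satisfies $\Psi[x_v]=x_v^*$ for all $v$.

**Remark.** Condition 3 includes both the semidefinite constraints of [10] and the products of inequalities used in lift-and-project methods. For $d\ge3$, every pseudosolution gives the sum of the products in (1) its optimal value $0$. □

## 3 From Deceptive Functions to Pseudosolutions

The degree of a function on $\{0,1\}^m$ is the degree of its multilinear representation. Call such a function $f$ *$\ell$-deceptive with bound $D$*, where $\ell\ge3$, if

- $\deg f\le3$ and $\min f=1$;
- $f$ and $D-f$ are sums of squares of functions of degree at most $3$;
- some linear functional $L$ on functions on the cube has $L(1)=1$, $L(f)=0$, and $L(p^2)\ge0$ whenever $\deg p\le\ell$.

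Published results supply two examples.

**Knapsack.** Grigoriev [5] proved that, for $\ell\le r\le N-\ell$, the functional on $\{0,1\}^N$ given by

$$L_{N,r}\Big(\prod_{i\in I}b_i\Big)=\prod_{j=0}^{|I|-1}\frac{r-j}{N-j}\tag{3}$$

is nonnegative on squares of functions of degree at most $\ell$. Direct calculation gives $L_{N,r}((\sum b_i-r)^2)=0$. For odd $m\ge7$ put

$$f(b)=(2b_1+\dots+2b_m-m)^2.\tag{4}$$

Then $m^2-f=4\sum_{i,j}b_i(1-b_j)$, and each $b_i(1-b_j)$ is its own square. So $f$ is $(m-1)/2$-deceptive with bound $m^2$.

**Parity.** By [6, 16], for all large $m$ there is a system of three-variable parity equations in $m$ variables with two properties. Every assignment violates at least a quarter of the equations. Yet some functional $L$ with $L(1)=1$, nonnegative on squares of functions of degree $\Omega(m)$, gives the number of violations the value $0$. Dividing the number of violations by its minimum gives an $\Omega(m)$-deceptive function with bound $4$.

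**Notational Conventions.** Let $F_i$ be the set of functions obtained from $f$ by fixing $b_1,\dots,b_i$. We call them *restrictions* and regard them as functions on the whole cube. Thus $F_0=\{f\}$, and $F_m$ consists of constants in $[1,D]$. For $g\in F_i$ with $i<m$, fixing $b_{i+1}=c$ gives $g^c\in F_{i+1}$.

A function is *plain* if it is a nonnegative combination of $1$, restrictions $g$, and functions $D-g$, plus an arbitrary real multiple of $f$. A plain function may take negative values; an example is $1-2f$. □

The next lemma is an instance of the usual reduction by low-degree substitution; see, e.g., [18].

**Lemma 3.1** *Let $f$ be $\ell$-deceptive. For each $b\in\{0,1\}^m$, let $x(b)$ be a vector of values and let $z(b)$ indicate one chosen edge at every vertex. Suppose that for each vertex $v$ the cube is divided into cases by the values of at most two bits, so that within each case*

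1. *the chosen edge is fixed, and $x_v(b)$ agrees with a function of degree at most $3$;*
2. *the slack of every edge leaving $v$ agrees with a plain function;*
3. *the slack of the chosen edge agrees with a real multiple of $f$, possibly zero.*

*Then $\Psi[p]=L\big(p(x(b),z(b))\big)$ is a pseudosolution of every degree $d\le(\ell-3)/5$. If $x_v(b)-C$ is plain in each case, for a constant $C$, then $\Psi[x_v]\ge C$.*

**Proof.** Write $f=\sum p_i^2$ with $\deg p_i\le3$. Each $L(p_i^2)$ is zero. The Cauchy–Schwarz inequality for $L$, applied to $p_i$ and $p_iq$, gives

$$L(fq)=0\quad\text{whenever }\deg q\le\ell-3.\tag{5}$$

The indicator of a case has degree at most $2$ and is its own square. Restricting a sum of squares does not raise degrees. Hence all coordinates of $x(b),z(b)$ have degree at most $5$, and

$$s_e=P_e+fq_e,\qquad z_es_e=fq'_e.$$

Here $q_e,q'_e$ have degree at most $2$, while $P_e$ has degree at most $5$ and is a sum of squares of functions of degree at most $5$.

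The first and third equations in (2) hold for every $b$. For the products in (1), use

$$\prod_es_e=\sum_ez_es_e\prod_{e'\ne e}s_{e'}.$$

Thus every polynomial in condition 2 of Stage Three becomes $fq$ with $\deg q\le5d$, and (5) applies.

A polynomial in condition 3 becomes $p^2P_{e_1}\cdots P_{e_j}+fq$ with $\deg q\le5d$. The first term is a sum of squares of functions of degree at most $5d\le\ell$, and $L$ vanishes on the second. The last claim follows in the same way. □

## 4 The Game

Fix a deceptive function $f$ with bound $D$ and a number $K\ge2D+1$. A *literal* $\lambda=(j,c)$ is identified with the indicator function of $b_j=c$.

### 4.1 Lanes and Challenges

The game $G_f$ has one *lane* for each of the $2m$ literals. Lane $\lambda$ consists of

- Max vertices $(\lambda,i,g)$ for $0\le i\le m$ and $g\in F_i$;
- Min vertices $(\lambda,i,g,c)$ for $0\le i<m$, $g\in F_i$, and $c\in\{0,1\}$;
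- one further Min vertex $u_\lambda$.

Its *root* is $r_\lambda=(\lambda,0,f)$, and its *leaves* are the vertices $(\lambda,m,g)$. The edges are as follows, where $\mu$ always denotes the literal $(i+1,c)$.

| Edge | From | To | Weight |
|---|---|---|---|
| claim $c$ | $(\lambda,i,g)$ | $(\lambda,i,g,c)$ | $0$ |
| accept | $(\lambda,i,g,c)$ | $(\lambda,i+1,g^c)$ | $0$ |
| challenge | $(\lambda,i,g,c)$ | $r_\mu$ | $1$ |
| payment | $(\lambda,m,g)$ | $u_\lambda$ | $-2g$ |
| return | $u_\lambda$ | $r_\lambda$ | $1$ |

There are two more vertices. A Max vertex $t$ has edges of weight $0$ to $u_{(1,0)}$ and $u_{(1,1)}$. A Min vertex $o$ has an edge of weight $-K$ to $t$, and every leaf has an edge of weight $0$ to $o$. The game is binary and bipartite.

Informally, Max names an assignment bit by bit, pays twice its $f$-value, receives $1$, and starts again. Min may challenge a claim, at a cost of $1$, and move the play to the lane of the claimed literal. For the function (4), a lane tracks partial sums, as do the short dynamic knapsack proofs of [7].

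### 4.2 The True Solution

**Lemma 4.1** *If $K>2m$, then $G_f$ has no zero-weight loop, and Min wins everywhere by never challenging. For $M\ge1$, the solution of (1) is $1$ at $t$ and at every $u_\lambda$, is $1-K$ at $o$, and is $0$ elsewhere.*

**Proof.** A path can reach the leaves of a lane from outside only through its root. So a loop containing a payment stays in one lane and has weight $1-2g\le-1$.

Every positive edge enters a root, so a loop through $o$ has weight at most $2m-K<0$.

Any other loop avoids $t$ and all $u_\lambda$. It contains a challenge and no negative edge, so it is positive. In particular, all loops without challenges are negative. The stated solution is checked by substitution. □

### 4.3 The Pseudosolution

**Lemma 4.2** *Let $f$ be $\ell$-deceptive, $M\ge K$, and $1\le d\le(\ell-3)/5$. Then $LCP(G_f)$ has a pseudosolution of degree $d$ with $\Psi[x_t]=M$, with $\Psi[x_v]\ge M-K$ for all $v$, and with $\Psi[z_e]=0$ for every retreat $e$ of Max.*

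**Proof.** Put $B=M-K$. Given $b$, we place the lanes of false literals at level $B$ and those of true literals near level $M$. In the table all functions are evaluated at $b$. The last column gives the slack of the unchosen non-retreat edge, if there is one.

| Vertex | Case | Value | Chosen edge | Other slack |
|---|---|---|---|---|
| $(\lambda,i,g)$, $i<m$ | $\lambda=0$ | $B$ | claim $b_{i+1}$ | $0$ |
| | $\lambda=1$ | $M-2g$ | claim $b_{i+1}$ | $K-1-2g$ |
| $(\lambda,m,g)$ | $\lambda=0$ | $B$ | to $o$ | $2g-1$ |
| | $\lambda=1$ | $M-2g$ | payment | $K-2g$ |
| $(\lambda,i,g,c)$ | $\lambda=0,\ \mu=0$ | $B$ | accept | $1$ |
| | $\lambda=0,\ \mu=1$ | $B$ | accept | $K+1-2f$ |
| | $\lambda=1,\ \mu=0$ | $B+1$ | challenge | $K-1-2g^c$ |
| | $\lambda=1,\ \mu=1$ | $M-2g^c$ | accept | $1+2g^c-2f$ |
| $u_\lambda$ | $\lambda=0$ | $B+1$ | return | |
| | $\lambda=1$ | $M$ | retreat | $1-2f$ |
| $t$ | | $M$ | to $u_{(1,b_1)}$ | $K-1$ |
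| $o$ | | $B$ | to $t$ | |

Every chosen edge has slack zero. For claims, this uses $g(b)=g^c(b)$ when $b_{i+1}=c$.

Every entry in the last column is plain. Indeed, at a leaf $2g-1$ is a positive constant, and for any restriction $g$ we have

$$K-1-2g=(K-1-2D)+2(D-g).$$

In each row, both $x_v-B$ and $M-x_v$ are plain. Since $B\ge0$, so are the retreat slacks, which are $x_v$ for Max and $M-x_v$ for Min. Max never chooses a retreat. Lemma 3.1 completes the proof. □

None of the vectors $x(b)$ is feasible, because $1-2f\le-1$. The relaxation nevertheless treats this slack as if it were $1$.

## 5 MPGs with Unit Weights Require High Degree

**Theorem 5.1** *For every odd $m\ge17$ there is a binary bipartite MPG $H_m$ with $n=\Theta(m^3)$ vertices, weights in $\{-1,0,1\}$, and no zero-weight loop, in which Min wins everywhere. For every $M\ge5m^2$, including $M=M_0=\Theta(n)$, the following hold.*

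1. *All values of the true solution lie in $\{-1,0,1\}$.*
2. *There is a pseudosolution of degree $\lfloor(m-7)/10\rfloor$ with*

$$\Psi[x_v]\ge M-5m^2\ \text{ for all }v,\qquad\Psi[z_e]=0\ \text{ for all retreats }e\text{ of Max}.\tag{6}$$

Thus, for $M=M_0$, every coordinate is wrong by a $1-o(1)$ fraction of the whole range.

**Proof.** Take $G_f$ for the function (4), with $D=m^2$ and $K=2m^2+2m+1$. A restriction in $F_i$ is determined by $b_1+\dots+b_i$, so $|F_i|\le i+1$, and $G_f$ has $O(m^3)$ vertices.

To remove the large weights, add to each lane a path $\pi_{2D}\to\dots\to\pi_1\to u_\lambda$ with edges of weight $-1$ and alternating owners. Replace the payment from $(\lambda,m,g)$ by an edge of weight $0$ to the Min vertex $\pi_{2g}$. Replace $o\to t$ by an alternating path of $K$ edges of weight $-1$, which is possible because $K$ is odd.

This defines $H_m$. Its loops correspond to loops of $G_f$ with the same weights, so Lemma 4.1 gives the claims about loops and winners. The paths in the lanes contribute $4m^3$ new vertices and as many edges of weight $-1$. Hence $4m^3<M_0\le n$.

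For the true solution, give the new Max vertices value $0$. Give $o$ and each new Min vertex the value of its successor minus one. Keep the other values from Lemma 4.1. This satisfies (1) and proves claim 1.

For the pseudosolution, keep the table of Lemma 4.2. Let each new vertex choose its non-retreat edge and take the value of its successor minus one. The old slacks are unchanged. Each new value depends on at most one bit and lies in $[M-2K,M]$. Since $2K\le5m^2\le M$, the new retreat slacks are nonnegative constants in each case. Lemma 3.1 with $\ell=(m-1)/2$ proves claim 2. □

Relaxations are commonly used inside a branching procedure, as in [17]. A *branching tree* selects a game vertex at each internal node and has one child for every edge $e$ leaving that vertex. The child receives the additional equation $z_e=1$, which implies $s_e=0$.

**Theorem 5.2** *Let $m\ge35$ be odd and $M\ge5m^2$. Every branching tree for $H_m$ with at most $2^{m/8}$ leaves has a leaf whose system admits a pseudosolution of degree $\lfloor(m-15)/20\rfloor$ satisfying (6).*

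**Proof.** We use the halving argument familiar from [14]. Descend the tree while maintaining a subcube, initially the whole cube. At each node, consider the edge that $z(b)$ chooses at the selected vertex. It depends on at most two bits.

If this edge is constant on the subcube, follow it. Otherwise at least two children are possible. Go to a possible child with the fewest leaves below it, and fix at most two bits to force that choice.

The second situation at least halves the number of remaining leaves, so it occurs at most $m/8$ times. We reach a leaf with at most $m/4$ bits fixed, and all its additional equations hold identically on the subcube.

Let $N$ be the number of free bits, and let $r$ be $m/2$ minus the number of bits fixed to $1$. Both $r$ and $N-r$ are at least $m/4$. Define $L$ by restricting to the subcube and applying $L_{N,r}$. Then $L(f)=0$, and $L$ is nonnegative on squares of functions of degree at most $\lfloor m/4\rfloor$. The proof of Theorem 5.1 applies with this $L$, and the resulting $\Psi$ also respects the additional equations. □

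## 6 A Tight Pseudopolynomial Bound

We now treat $M$ as a free parameter. Let $\gamma>0$ be a lower bound on the absolute mean weight of every loop.

**Theorem 6.1**

1. *For every binary bipartite MPG, the relaxation is exact in every degree $d\ge(M+W)/\gamma+6$.*
2. *For every sufficiently large $\rho$ there are such a game and a sink value with $(M+W)/\gamma\le\rho$, for which the relaxation of degree $\Omega(\rho)$ is not exact.*

The upper bound rests on a sum-of-squares proof that a number between $A$ and $B$ has its $2k$-th power bounded by $A^{2k}+B^{2k}$. For $k\ge1$, the integral formula for a second difference gives

$$\begin{aligned}A^{2k}+B^{2k}-U^{2k}={}&(A+B-U)^{2k}\\&+2k(2k-1)(U-A)(B-U)\int_0^1\!\!\int_0^1\big(A+\sigma(U-A)+\tau(B-U)\big)^{2k-2}\,d\sigma\,d\tau.\end{aligned}\tag{7}$$

**Proof of claim 1.** Put $R=M+W$ and $y=x-x^*$, with $y=0$ at the sinks. Write $y_e$ for the value of $y$ at the head of $e$. Set

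$$c_e=s_e(x^*)\ge0,\qquad \theta_e=\max(0,\,1-c_e/R).$$

Let $2k$ be the least even integer that is at least $R/\gamma$, so that $d\ge2k+4$. Let $\Psi$ be a pseudosolution of degree $d$, and put $N_v=\Psi[y_v^{2k}]\ge0$. Write $N_e$ for this quantity at the head of $e$.

*Bounds on $y$.* Modulo the equations (2), in degree two, each of $R\pm y_v$ is a nonnegative combination of terms $1$, $s_e$, $z_e$, and $z_es_{e'}$. To see this at a Max vertex with retreat $e_0$, note that $x_v$ is itself a slack, and that

$$R-x_v\equiv Rz_{e_0}+\sum_{e=(v,v')\ne e_0}z_e\big((W-w_e)+(M-x_{v'})\big).$$

Here $M-x_{v'}$ is a slack by bipartiteness. Now use $0\le x_v^*\le R$. Min vertices are symmetric, with $M-x_v$ in place of $x_v$.

*One step.* Let $v$ belong to Max, and let $a$ be an edge from $v$ with $c_a=0$. Then $s_a=y_v-y_a$, so

$$\Psi[z_ay_v^{2k}]=\Psi[z_ay_a^{2k}].$$

For another edge $e$ from $v$ we have $s_e=y_v-y_e+c_e$. Therefore

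$$z_e(\theta_ey_e-y_v)\equiv z_e\big(c_e-(1-\theta_e)R+(1-\theta_e)(R-y_e)\big),$$

where $c_e\ge(1-\theta_e)R$.

Apply (7) with $A=y_a$, $B=\theta_ey_e$, and $U=y_v$, and multiply by $z_e$. Replace strategy variables by their squares and use the bounds on $y$. The right-hand side becomes a nonnegative combination of terms from condition 3 of Stage Three, of degree at most $2k+4$. Hence

$$\Psi[z_ey_v^{2k}]\le\Psi[z_ey_a^{2k}]+\theta_e^{2k}\,\Psi[z_ey_e^{2k}].$$

Sum over the edges leaving $v$, using $\sum z_e=1$, $\theta_a=1$, and $\Psi[z_ey_e^{2k}]\le N_e$. This gives

$$N_v\le\sum_{e\text{ leaving }v}\theta_e^{2k}N_e.\tag{8}$$

At a Min vertex the same argument applies to $-y$.

*Around a loop.* The retreat contributes zero to (8), leaving at most two terms. If some $N_v$ is positive, we can therefore keep following edges with $N_v\le2\theta_e^{2k}N_e$ until we close a loop $C$ on which $N$ is positive.

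By telescoping, the weight of $C$ is $\sum_{e\in C}\pm c_e$. So $\sum_{e\in C}c_e\ge\gamma|C|$. Multiplying around $C$ gives

$$1\le\prod_{e\in C}2\exp(-2kc_e/R)\le\big(2\exp(-2k\gamma/R)\big)^{|C|}<1,$$

a contradiction. Thus $\Psi[y_v^{2k}]=0$ for all $v$.

Finally, the inequalities $\Psi[y_v^{2j}]^2\le\Psi[y_v^{2j-2}]\,\Psi[y_v^{2j+2}]$, for $j=k-1,\dots,1$, give $\Psi[y_v^2]=0$. Hence $\Psi[y_v]=0$. □

**Proof of claim 2.** Use the parity function of Section 3, with $D=4$. Delete $o$ from $G_f$ and take $M=9$, so that $W=8$.

A loop with a payment has length $2m+2$ and weight at most $-1$. Every other loop consists of root-to-root paths of weight $1$ and length at most $2m$. So we may take $\gamma=1/(2m+2)$, and $m=\lfloor\rho/34\rfloor-1$ gives $(M+W)/\gamma\le\rho$. The true solution is the one in Lemma 4.1, with $o$ omitted.

Use the table of Lemma 4.2 with $K=M$ and $B=0$, except that leaves with $\lambda=0$ now choose their retreat, which has slack zero. This gives a pseudosolution of degree $\Omega(m)$ with $\Psi[x_t]=9$, whereas $x_t^*=1$. Scaling the weights and $M$ makes them integers without changing the ratio. □

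The games in claim 2 may have exponentially many vertices in $\rho$. Their sink value is smaller than $M_0$, but the true solution still identifies the winners correctly.

## 7 Discounted Games Require Degree $\Theta(1/(1-\beta))$

For a binary game with discount factor $0<\beta<1$, omit the sinks and replace $x_{v'}$ by $\beta x_{v'}$ in every slack. No assumption on loops is needed. System (1) has the discounted value vector as its unique solution and is equivalent to a P-matrix LCP [9]. The relaxations and Lemma 3.1 carry over unchanged.

**Theorem 7.1**

1. *For every binary discounted game, the relaxation is exact in every degree $d\ge1/(1-\beta)+6$.*
2. *For every $\beta$ sufficiently close to $1$, some binary game has a vertex $t$ of negative value and a pseudosolution of degree $\Omega(1/(1-\beta))$ with $\Psi[x_t]>0$.*
3. *For odd $m\ge17$, the same sign error occurs in degree $\lfloor(m-7)/10\rfloor$ for a game with $O(m^3)$ vertices and integer weights $O(m^2)$, whenever $1-\beta\le1/(8m^2(m+1))$.*

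**Proof.** For claim 1, repeat the proof of Theorem 6.1 with $A=\beta y_a$ and $B=\beta y_e$. At both kinds of vertex we now have

$$z_e(U-A)(B-U)\equiv c_ez_es_a.$$

Thus (8) becomes $N_v\le\beta^{2k}\sum_eN_e$. For $2k\ge1/(1-\beta)$ we have $2\beta^{2k}<1$, so $\max_vN_v=0$.

For the lower bounds, let $f$ be deceptive with bound $D$, and delete $o$ from $G_f$. Put $T=2m+2$ and assume

$$1-\beta\le\frac1{4DT}.\tag{9}$$

Define

$$\alpha=\beta^{T-1},\qquad h=\frac1{1-\beta^T},\qquad h_0=(1-2\alpha)h,\qquad\omega_i=\beta^{2(m-i)-1}.$$

By (9), $\alpha\ge3/4$ and $h\ge4D$. Hence $h_0<0$ and $\beta h\ge2D$. Also $h_0=1+\alpha(\beta h_0-2)$. Assign the following values.

| Vertex | $\lambda=0$ | $\lambda=1$ |
|---|---|---|
| $u_\lambda$ | $h_0$ | $h$ |
| $(\lambda,i,g)$ | $\beta^{2(m-i)}(\beta h_0-2\min g)$ | $\beta^{2(m-i)}(\beta h-2g)$ |
| $(\lambda,i,g,c)$ | $\omega_i(\beta h_0-2\min g^c)$ | $\omega_i(\beta h-2g^c)$ if $\mu=1$; $h_0$ if $\mu=0$ |

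For $\lambda=0$, Max claims a fixed $c$ minimizing $\min g^c$, and Min accepts. For $\lambda=1$, Max claims $b_{i+1}$, and Min challenges exactly when $\mu=0$. The vertex $t$ has value $\beta h$ and chooses $u_{(1,b_1)}$.

The quantity $1+\beta x_{r_\mu}$ equals $h_0$ if $\mu=0$ and $h-2\alpha f$ if $\mu=1$. So all chosen edges have slack zero, except for return edges with $\lambda=1$, whose slack is $-2\alpha f$. The unchosen edges have the following slacks.

- For $\lambda=0$, a claim has a nonnegative constant slack.
- For $\lambda=0$ and $\mu=0$, a challenge has a constant slack that is at least $h_0-\alpha(\beta h_0-2)=1$. This uses $\omega_i\ge\alpha$ and $h_0<0$. For $\mu=1$, the slack has the additional term $h-h_0-2\alpha f$.
- For $\lambda=1$ and $\mu=1$, a challenge has slack $(1-\beta\omega_i)h+2\omega_ig^c-2\alpha f$.
- For $\lambda=1$ and $\mu=0$, acceptance has slack $\omega_i(\beta h-2D)+2\omega_i(D-g^c)-h_0$. An unchosen claim with $\lambda=1$ has $\beta$ times this slack, with $g$ in place of $g^c$.
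- The other edge from $t$ has slack $\beta(h-h_0)$.

All of these are plain, so Lemma 3.1 gives $\Psi[x_t]=\beta h>0$. The first two items also show that using the column $\lambda=0$ in every lane gives the true solution, with $x_t^*=\beta h_0<0$.

The parity function, with $D=4$ and $m=\lfloor1/(32(1-\beta))\rfloor-1$, satisfies (9) and proves claim 2. The function (4) proves claim 3. □

## 8 Büchi Games Also Require High Degree

In a Büchi game, Max wins if marked edges are used infinitely often. This is a parity condition with two priorities. Giving marked edges weight $n$ and all others weight $-1$ produces an MPG with the same winners and no zero-weight loop. We take $M=M_0$.

**Theorem 8.1** *For every odd $m\ge17$ there is a binary bipartite Büchi game with $O(m^4)$ vertices, won by Min everywhere, with the following property. Some vertex $t$ has $x_t^*=0$, but a pseudosolution of degree $\lfloor(m-7)/10\rfloor$ has $\Psi[x_t]=M-2m-2$.*

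**Proof.** Use the function (4), with $D=m^2$ and $T=2m+2$. Keep the claim, accept, and challenge edges of the lanes, and mark the challenges.

In each lane replace $u_\lambda$ by an alternating path $\pi_J\to\dots\to\pi_1\to r_\lambda$, where $J=TD-T+1$ and $\pi_1$ belongs to Min. Connect each leaf $(\lambda,m,g)$ to $\pi_{Tg-T+1}$, so that the corresponding loop has length $Tg$. Omit $o$, and connect $t$ to the vertices $\pi_1$ of lanes $(1,0)$ and $(1,1)$.

The game has $O(m^4)$ vertices, and Min wins by never challenging. The true solution is $0$ at Max vertices and $-1$ at Min vertices.

Put $h=M-2m$. We have $n\ge2mJ\ge TD+2m$ and $M\ge2n$, so $h\ge n+TD$.

In lanes with $\lambda=0$, use the true solution, with Max retreating and Min taking the unmarked non-retreat edge. In lanes with $\lambda=1$, set

$$x_{\pi_j}=h-j,\qquad x_{(\lambda,i,g)}=h+2i-Tg,\qquad x_{(\lambda,i,g,c)}=\begin{cases}h+2i+1-Tg^c&\text{if }\mu=1,\\ n&\text{if }\mu=0.\end{cases}$$

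In these lanes nobody retreats, Max claims $b_{i+1}$, and Min challenges exactly when $\mu=0$. The vertex $t$ has value $h-2$ and moves to the lane of $(1,b_1)$.

All chosen edges have slack zero, except for $\pi_1\to r_\lambda$ with $\lambda=1$, whose slack is $-Tf$. The remaining slacks are as follows.

- For $\lambda=0$, a challenge has slack $n+1$ or $n+1+h-Tf$. All other slacks in the lane, and those at $t$, are nonnegative constants in each case.
- For $\lambda=1$, an unchosen challenge has slack $n-2i-1+Tg^c-Tf$.
- For $\lambda=1$, an unchosen acceptance has slack $(h-n-TD)+2i+1+T(D-g^c)$. An unchosen claim has the same slack with $g$ in place of $g^c$.
- For $\lambda=1$, the nonconstant retreat slacks are $(h-TD)+2i+T(D-g)$ and $2m-2i-1+Tg^c$. The constant ones are nonnegative.

All are plain, and Lemma 3.1 applies. □

## 9 Conclusions

1. The sum-of-squares hierarchy does not provide a polynomial-size exact convex substitute for the complementarity constraints of [3], even for unit weights or Büchi games. In terms of the numerical parameters, its worst-case degree is $\Theta((M+W)/\gamma)$, and $\Theta(1/(1-\beta))$ with discounting.

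2. In terms of $n$ we have not determined the degree. The exponent $1/3$ arises because each of $m$ bits is stored in its own lane of size $\Theta(m^2)$. Can the lanes share their vertices so as to give a linear lower bound, or is a sublinear degree always exact?
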